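# Inapproximability of Maximum-Speed Mid-course Trajectory Optimization with Multiple Burns and Constant Altitude Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives lower bounds for maximizing the final speed of a planar point-mass vehicle with a prescribed thrust schedule, an angle-of-attack limit and constant altitude bounds. Kwon and Choi treated the one-burn problem by sequential second-order cone programming. Fix the vehicle and the air density, and let $c$ be the largest transverse component of the nominal thrust divided by the initial weight. (a) If $c>2$, and the schedule may contain any number of nominal burns and one last burn of arbitrary level, the optimal speed is NP-hard to approximate within any constant factor. This holds with or without the small-angle approximation of thrust. (b) In the small-angle model with $c>1$, computing the optimum to a given number of digits is NP-hard with nominal burns alone. (c) In the same model with $c>1$ and one burn, a superlevel set of the final speed can have arbitrarily many connected components. The constructions use very low speeds and very short burns, and the hardness results assume binary input.

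**Keywords** Computational complexity · Lossless convexification · Trajectory optimization · Altitude constraint · Multi-pulse propulsion

## 1 Introduction

Convex programming is attractive for trajectory optimization because it finds global optima in predictable time. Kwon and Choi [1] applied it to a boost-glide vehicle that must reach a given point and flight path angle at maximum speed without leaving an altitude band. Their method relaxes the square of the angle-of-attack, linearizes the dynamics, and re-estimates the burnout location between convex solves. It is a local method, and its subproblems accept any table of thrust values. This paper asks whether a better convexification could turn it into an efficient global method.

Earlier work on exactness has mainly concerned the control constraint. Lossless convexification was developed for powered descent [2, 3] and extended to aerodynamic control [4]. Unified sufficient conditions are given in [5], and an aerodynamic slack variable that produces fictitious force is discussed in [6]. These results decide whether a particular relaxation is exact. They leave open whether some other formulation solves the nonlinear problem.

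The closest hardness results rely on freedoms that this problem lacks. Shortest paths of bounded curvature are NP-hard to find among polygonal obstacles [7], but can be found in polynomial time inside a convex polygon [8]. Non-convex quadratic programming is NP-hard [9], even on a box with treewidth two [10], but there the reduction chooses the objective coefficients. Here the region is a strip, the objective is the final speed, and the vehicle is fixed. We know of no earlier hardness result for this problem.

The contributions are as follows, with $c$ as in the abstract:

- (a) For $c>2$, constant-factor approximation is NP-hard with many nominal burns and one strong burn (Theorem 1).
- (b) For $c>1$ in the small-angle model, high-accuracy solution is NP-hard with many nominal burns (Theorem 2).
- (c) For $c>1$ in the one-burn small-angle model of [1], no bounded number of convex programs parametrizes the problem (Theorem 3).

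Forcing binary choices by a convex reward is a classical device [9]. Counting components as an obstruction to convexity is familiar from decentralized control [11]. The new element is a burn schedule for which gravity and a flat ceiling add up the binary choices.

Section 2 states the problem and reduces it to vertical motion. Section 3 encodes the partition problem in a burn schedule. The lower bounds are derived in Sect. 4, and Sect. 5 concludes.

## 2 Problem Formulation

### 2.1 Multi-burn Trajectory

Let $x,y,V,\gamma,m$ be the downrange, altitude, speed, flight path angle and mass. The equations of motion are

$$
\begin{aligned}
\dot x&=V\cos\gamma, & \dot V&=\frac{T\,C(\alpha)-D}{m}-g\sin\gamma, & \dot m&=-\beta T,\\
\dot y&=V\sin\gamma, & V\dot\gamma&=\frac{T\,S(\alpha)+L}{m}-g\cos\gamma,
\end{aligned}\tag{1}
$$

where

$$
L=\tfrac12\rho V^2S_{\rm ref}(C_{L0}+C_{L1}\alpha),\qquad D=\tfrac12\rho V^2S_{\rm ref}(C_{D0}+C_{D2}\alpha^2).
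$$

The *trigonometric model* has $(C,S)=(\cos\alpha,\sin\alpha)$, and the *small-angle model* has $(C,S)=(1,\alpha)$. They correspond to Eqs. (1) and (4) of [1].

A *vehicle* consists of the constants in (1), the initial mass $m_0$, a nominal thrust $T_0$ and a limit $\alpha_{\max}\in(0,\pi/2)$. Here $g,m_0,T_0>0$ and $\rho,\beta\ge0$. Put

$$
a=\frac{T_0}{m_0g},\qquad c=a\,S(\alpha_{\max}).
$$

The data in [1] give $c\approx3.5$. The following standing assumption keeps the constructed inputs rational.

**Assumption 1** The vehicle is fixed, and $g,m_0,T_0,C(\alpha_{\max}),S(\alpha_{\max})$ are rational.

An *instance* consists of $V_0>0$, $0<y_0<y_{\max}$, $x_{\rm f}$ and a finite list of burns. A burn is a time interval with a constant thrust level, and $T=0$ outside the burns. All these data are rational and written in binary. The control $\alpha$ is measurable and the final time is free.

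$P$: maximize $V(t_{\rm f})$ subject to (1) and

- State constraint: $0\le y\le y_{\max}$.
- Control constraint: $|\alpha|\le\alpha_{\max}$.
- Initial condition: $(x,y,V,\gamma,m)(0)=(0,y_0,V_0,0,m_0)$.
- Final condition: $(x,y,\gamma)(t_{\rm f})=(x_{\rm f},y_0,0)$.

The supremum is denoted by $V^*$. With the small-angle model and one burn starting at $t=0$, this is a special case of problem $P0$ in [1].

### 2.2 Reduction to Vertical Motion

Vertical motion delays the arrival, which can allow more of the last burn to be used. The following reduced problem describes this effect.

Its data are a horizon $\tau$, bounds $h_-<0<h_+$, the indicator $\chi$ of finitely many burns in $[0,\tau]$, and a parameter $\omega\in\{0,1\}$. A *path* is a function $\eta$ on $[0,\tau]$ with Lipschitz derivative such that

$$
\eta(0)=\eta'(0)=0,\qquad |\eta''+1|\le c\chi\quad\text{a.e.}
$$

Its value is

$$
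J_\omega(\eta)=\int_0^\tau\left(\tfrac12\eta'^2+\psi\eta\right)ds,\qquad \psi=1-(1-\omega)\chi. \tag{2}
$$

A path is *$\delta$-admissible* if $h_--\delta\le\eta\le h_++\delta$ and $|\eta(\tau)|\le\delta$. It is *$R$-interior* if $h_-+1/R\le\eta\le h_+-1/R$ and $\eta=0$ on $[\tau-1/R,\tau]$.

Take rational reduced data, a rational threshold $J^\#$ and an integer $F\ge2$. Let $R\ge\max(\tau,|h_\pm|,|J^\#|,F)$, and suppose that $\chi=1$ on $[\tau-1/R,\tau]$. For small rational $\varepsilon>0$, an instance of $P$ is defined by the scaling

$$
V_0=\varepsilon^2,\quad \theta=\frac{\varepsilon V_0}{g},\quad t=\theta s,\quad x=V_0\theta X,\quad y=g\theta^2(Y-h_-),\quad V=V_0v. \tag{3}
$$

The altitudes $y_0$ and $y_{\max}$ correspond to $Y=0$ and $Y=h_+$. The thrust is $T_0\chi(s)$ on $[0,\tau]$, followed by a last burn:

- If $\omega=0$, it has level $T_0$ on $[\tau,\tau+1]$. Only the small-angle model is used in this case.
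- If $\omega=1$, it has level $2Fm_0g\varepsilon^{-4}$ on $[\tau,\tau+\varepsilon^3]$. It is called the *strong burn*, and either model may be used.

The final downrange is

$$
X_{\rm f}=\int_0^\tau\bar v\,ds-\omega\varepsilon^2J^\#,\qquad \bar v(s)=1+\varepsilon a\,C(\alpha_{\max})\int_0^s\chi. \tag{4}
$$

The *path of a trajectory* is defined by $\eta''=a\chi S(\alpha)-1$, with $\alpha$ extended arbitrarily past arrival. The symbol $\tilde O(r)$ denotes a quantity of magnitude at most $R^{K_0}r$, where $K_0$ depends only on the vehicle.

**Lemma 1** *Let $c>1$. There is a constant $K$, depending only on the vehicle, such that the following statements hold for $\varepsilon\le R^{-K}$.*

(i) *Let $\omega=0$. Every feasible trajectory has $X'>0$, $X=s+\tilde O(\varepsilon)$ and arrival time $s_{\rm f}=\tau+\tilde O(\varepsilon^2)$. Its path is $\tilde O(\varepsilon)$-admissible, $\eta'(\tau)=\tilde O(\varepsilon)$, $Y-\eta=\tilde O(\varepsilon)$ in $C^1[0,\tau]$, and*

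$$
v(s_{\rm f})=\bar v(\tau)+a\varepsilon^3J_0(\eta)+\tilde O(\varepsilon^4). \tag{5}
$$

(ii) *Let $\omega=1$. If a feasible trajectory has $v(s_{\rm f})>2$, its path is $\tilde O(\varepsilon)$-admissible and $J_1(\eta)\ge J^\#-\tilde O(\varepsilon)$.*

(iii) *Every $R$-interior path $\eta_0$ is within $\tilde O(\varepsilon)$ in $C^1$ of the path of a feasible trajectory with $X'>0$. If $\omega=1$ and $J_1(\eta_0)\ge J^\#+1/R$, this trajectory has $v(s_{\rm f})\ge2F$.*

The proof is given in the Appendix.

## 3 Encoding of the Partition Problem

Throughout this section $c>1+\omega$, and

$$
c_-=c-1-\omega,\qquad c_+=c+1+\omega,\qquad k=\frac{c_-c_+}{c_-+c_+},\qquad b=\frac{c-1}{4c}.
$$

### 3.1 Binary Choice in One Burn

Consider Lipschitz functions $f$ that vanish at both ends of an interval of length $\ell$ and satisfy $-c_+\le f'\le c_-$. The largest and the smallest such functions are called *tents*. Each is a triangle of height $k\ell$, with $|\int f|=k\ell^2/2$ and $\int f^2=k^2\ell^3/3$.

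**Lemma 2** *For such an $f$, let $I_i$ be the components of $\{f\ne0\}$, and define $r_i>0$ by $\int_{I_i}|f|=kr_i^2/2$. Then*

$$
r_i\le|I_i|,\qquad \int_{I_i}f^2\le\frac{k^2r_i^3}{3},
$$

*and equality in the second bound forces $f$ to be a tent on $I_i$. Moreover,*

$$
\int f^2\le\frac{k^2\ell^3}{3}-\frac{k\ell}{3}\Delta,\qquad\text{where }\ \Delta=\frac{k\ell^2}{2}-\Big|\int f\Big|\ge0. \tag{6}
$$

*Proof* On $I_i$ the function lies between the two tents, so $r_i\le|I_i|$. The same comparison on the whole interval gives $\Delta\ge0$.

Suppose $f>0$ on $I_i$, and use its running integral $u\in[0,kr_i^2/2]$ as the variable. Since $d(f^2/2)/du=f'$,

$$
f^2\le\min\{2c_-u,\ 2c_+(kr_i^2/2-u)\}.
$$

Equality throughout describes the tent of length $r_i$. As $\int f^2ds=\int f\,du$, the second bound and its equality case follow. For $f<0$, exchange $c_-$ and $c_+$.

Finally, let $r=\max r_i$, with $r=0$ if $f\equiv0$. Since $\sum r_i\le\ell$,

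$$
\frac2k\Big|\int f\Big|\ge r^2-(\ell-r)^2=2r\ell-\ell^2.
$$

Hence $\int f^2\le k^2r\ell^2/3\le k^2\ell^3/6+(k\ell/3)|\int f|$, which is (6). ∎

### 3.2 Reference Path and Costate

For small $\ell\ge0$, a *cell* is an interval $[-H,H]$ in local time, where

$$
e=\frac{(1+\omega)\ell}{2},\qquad H=e+1,\qquad b_\ell=b-\omega\Big(\ell+\frac{\ell^2}{4}\Big).
$$

It contains a *central burn* $|s|\le\ell/2$ and two *main burns* $e+b_\ell\le|s|\le e+b_\ell+1/c$. The rest is coast.

Define even $C^1$ functions $\bar\eta$ and $p$ by $\bar\eta(\pm H)=b$, $p(0)=0$ and the following table.

| | Central burn | Main burns | Coast |
|---|---|---|---|
| $\bar\eta''$ | $\omega$ | $c-1$ | $-1$ |
| $p''=\psi-\bar\eta''$ | $0$ | $-c_-$ | $2$ |

Then $\bar\eta'(e)=\bar\eta'(\pm H)=0$. The function $p$ serves as a costate for a state-constrained problem [12], but no maximum principle is needed below. For all sufficiently small $\ell$, the cell has three properties.

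- (C1) $\bar\eta\ge-3/4$. Within distance $2b$ of the ends, $\bar\eta=b-(H-|s|)^2/2$. Elsewhere, $\bar\eta\le b-b^2$.
- (C2) $p=0$ on the central burn, and $p\ge b^2/2$ on the main burns.
- (C3) $4b\le p'(H)\le2$, and $p(H)$ does not depend on $\ell$.

For (C1), note that $\bar\eta\ge b-H^2/2$ and that the outer coasts have length $4b-b_\ell\ge3b$. When $\ell=0$,

$$
\bar\eta(1)-\bar\eta(0)=\frac12-b-\frac1{2c}=b,
$$

so $\bar\eta(0)=0$. In that case $\bar\eta\le0$ on the inner coast and $\bar\eta$ is convex on the main burns. Thus $\bar\eta\le b-2b^2$ at distance at least $2b$ from the ends. Continuity in $\ell$ gives (C1).

For (C2), take $\ell=0$ and $0\le r\le1/c$. Then $p(b+r)=b^2+2br-c_-r^2/2\ge b^2$, and continuity applies again.

For (C3), integration from $p(e)=\omega\ell^2/4$ and $p'(e)=\omega\ell$ gives

$$
p'(H)=\omega\ell+1-\frac{1-\omega}{c},\qquad
p(H)=\omega\Big(\ell+\frac{\ell^2}4\Big)+1-\frac{c+1-\omega}{c}\Big(1-b_\ell-\frac1{2c}\Big).
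$$

For both values of $\omega$, the last expression is independent of $\ell$.

### 3.3 Burn Schedule

The problem PARTITION asks whether given positive integers $w_1,\dots,w_n$ admit signs $\sigma_j=\pm1$ with $\sum\sigma_jw_j=0$. It is NP-complete [13].

Let $W=\sum w_j\ge2$. The symbol $O^*(r)$ denotes a quantity of magnitude at most $W^{K_1}r$, where $K_1$ depends only on the vehicle. Set $\lambda=W^{-K_2}$, where the integer $K_2$ is sufficiently large in terms of the vehicle and $F$. Let $\ell_j$ be $\lambda\sqrt{w_j}$ rounded up to a multiple of $\lambda^2$. Then

$$
\ell_j\ge\lambda,\qquad \ell_j^2=\lambda^2w_j+O^*(\lambda^3). \tag{7}
$$

Concatenate the following pieces:

1. the right half of a cell with $\ell=0$;
2. the cells with $\ell=\ell_1,\dots,\ell_n$, whose central burns are denoted by $G_1,\dots,G_n$;
3. the left half of a cell with $\ell=0$, ending at time $\tau_0$;
4. a burn of length $\lambda^4$ on which $\bar\eta=0$, ending at time $\tau$.

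Set

$$
h_-=-1,\qquad h_+=b+\lambda^{7/2},\qquad R=\lambda^{-4},
$$

taking $K_2$ even so that the data are rational. By (C1), $\bar\eta$ is an $R$-interior path.

Let $s_0<\dots<s_n$ be the junctions between cells, where $\bar\eta=b$. The component of $[0,\tau_0]\setminus\bigcup G_j$ containing $s_j$ is called *hop $j$*. The burn $G_j$ is at distance $d_j=1+\omega\ell_j/2$ from both $s_{j-1}$ and $s_j$.

Write a path as $\eta=\bar\eta+z$. The control bounds become $z''=0$ on coasts, $-2c\le z''\le0$ on the union $U$ of the main burns, and $-c_+\le z''\le c_-$ on each $G_j$.

The part of $J_\omega(\eta)-J_\omega(\bar\eta)$ that is linear in $z$ equals $\int(\psi-\bar\eta'')z$. Integrate it by parts twice on each cell. The terms $pz'$ cancel at the junctions by (C3), and $p=p'=0$ at $0$ and $\tau_0$. Every path has $\eta,\eta'=O^*(1)$, so the interval $[\tau_0,\tau]$ contributes $O^*(\lambda^4)$. Therefore

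$$
J_\omega(\eta)-J_\omega(\bar\eta)=\sum_{j=0}^n\nu_jz(s_j)-\int_Up\,|z''|+\frac12\int_0^{\tau_0}z'^2+O^*(\lambda^4), \tag{8}
$$

where $\nu_j=p'(s_j^-)-p'(s_j^+)\in[8b,4]$.

The first two terms in (8) keep a good path at the ceiling at every junction and saturate the main burns. The third rewards a tent of either sign on each $G_j$. The slopes at the junctions then carry a signed sum of the tent areas. Define

$$
Q=\sum_{j=1}^n\frac{k^2\ell_j^3}{6},\qquad J^\#=J_\omega(\bar\eta)+Q-\frac{k^2\lambda^3}{24}.
$$

**Lemma 3** (i) *If a partition exists, some $R$-interior path has $J_\omega\ge J^\#+1/R$.* (ii) *Otherwise, every $\lambda^{7/2}$-admissible path has $J_\omega\le J^\#-1/R$.*

*Proof of* (i) Let $\sum\sigma_jw_j=0$, and put

$$
\xi_j=(-1)^j\,(1-\sqrt\lambda)\,\frac{k\lambda^2}{2}\sum_{i\le j}\sigma_iw_i,\qquad j=0,\dots,n.
$$

Then $\xi_0=\xi_n=0$. Set $z=\xi_j(s-s_j)$ on hop $j$, and $z=0$ after $\tau_0$.

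On $G_j$, let $z'$ be the linear interpolation from $\xi_{j-1}$ to $\xi_j$, plus $\kappa_j\ge0$ times a tent. Continuity of $z$ requires the added term to have integral $-(d_j+\ell_j/2)(\xi_{j-1}+\xi_j)$. This fixes the sign of the tent and gives

$$
\kappa_j=\Big(d_j+\frac{\ell_j}2\Big)(1-\sqrt\lambda)\frac{\lambda^2w_j}{\ell_j^2}=1-\sqrt\lambda+O^*(\lambda).
$$

The interpolation has slope $O^*(\lambda)$. Hence $-c_+\le z''\le c_-$ on $G_j$, and $\eta$ is a path.

We have $z=O^*(\lambda^2)$ everywhere. Within distance $2b$ of $s_j$,

$$
\eta=b-\tfrac12(s-s_j)^2+\xi_j(s-s_j)\le b+\tfrac12\xi_j^2=b+O^*(\lambda^4).
$$

With (C1), this shows that $\eta$ is $R$-interior. The first two terms of (8) vanish, and the third is at least $Q-O^*(\lambda^{7/2})$. This proves (i).

*Proof of* (ii) Let $\eta$ be $\lambda^{7/2}$-admissible, and put

$$
\Xi=\int_U|z''|,\qquad \Lambda=\Xi+\sum_{j=0}^n|z(s_j)|.
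$$

(a) The final altitude condition gives

$$
\int_0^{\tau_0}(\tau_0-s)z''\,ds=z(\tau_0)=O^*(\lambda^{7/2}).
$$

On $U$ we have $z''\le0$ and $\tau_0-s\ge b$. The central burns have total length $O^*(\lambda)$. Thus $\Xi=O^*(\lambda)$. It follows that $z,z'=O^*(\lambda)$ on $[0,\tau_0]$ and that $\Lambda=O^*(\lambda)$.

The ceiling gives $z(s_j)\le2\lambda^{7/2}$. By (C2) and $\nu_j\ge8b$,

$$
\sum\nu_jz(s_j)-\int_Up\,|z''|\le-\frac{b^2}{2}\Lambda+O^*(\lambda^{7/2}). \tag{9}
$$

(b) Put $\xi_j=z'(s_j)$ and $Z_j=\int_{G_j}z'=O^*(\lambda^2)$. On hop $j$ we have $|z'-\xi_j|\le\Xi$. Since $z'(0)=0$, this gives $|\xi_0|\le\Lambda$. Integration of $z'$ over $[s_{j-1},s_j]$ and over $[s_n,\tau_0]$ gives

$$
Z_j=-d_j(\xi_{j-1}+\xi_j)+O(\Lambda),\qquad \xi_n=O^*(\Lambda+\lambda^{7/2}). \tag{10}
$$

In particular, $\xi_j=-\xi_{j-1}+O^*(\Lambda+\lambda^2)$. These errors only add, so the supremum $\mu$ of $|z'|$ over all hops is $O^*(\Lambda+\lambda^2)$. Since $d_j=1+O^*(\lambda)$, the alternating sum of (10) telescopes:

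$$
\sum_{j=1}^n(-1)^jZ_j=O^*(\Lambda+\lambda^3). \tag{11}
$$

(c) On $G_j$, let $f_j=\operatorname{sgn}(z')\max(|z'|-\mu,0)$. This function vanishes at both ends, and its derivative is $0$ or $z''$ almost everywhere. Lemma 2 therefore applies to it. Also,

$$
\int f_j=Z_j+O^*(\lambda\mu),\qquad \int_{G_j}z'^2\le\int f_j^2+O^*(\lambda^2\mu).
$$

Let $\Delta_j=k\ell_j^2/2-|\int f_j|$, and choose signs with $(-1)^j\int f_j=\sigma_j|\int f_j|$. Equations (7) and (11) yield

$$
\sum\sigma_j\Delta_j=\frac{k\lambda^2}{2}\sum\sigma_jw_j+O^*(\Lambda+\lambda^3).
$$

No partition exists, so $|\sum\sigma_jw_j|\ge1$. Hence $\sum\Delta_j\ge k\lambda^2/2-O^*(\Lambda+\lambda^3)$.

(d) The hops contribute $O^*(\mu^2)=O^*(\lambda\Lambda+\lambda^4)$ to $\int z'^2$. Using (6) and $\ell_j\ge\lambda$ on the central burns, we obtain

$$
\frac12\int_0^{\tau_0}z'^2\le Q-\frac{k^2\lambda^3}{12}+O^*(\lambda\Lambda+\lambda^4).
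$$

The term $O^*(\lambda\Lambda)$ is absorbed by $-b^2\Lambda/2$ in (9). Equation (8) then gives

$$
J_\omega(\eta)\le J^\#-\frac{k^2\lambda^3}{24}+O^*(\lambda^{7/2})\le J^\#-\frac1R.\qquad∎
$$

## 4 Lower Bound Results

### 4.1 Multiple Burns

**Theorem 1** *Fix either thrust model, a vehicle satisfying Assumption 1 with $c>2$, and an integer $F\ge2$. Consider feasible instances of $P$ with any number of burns, all but the last having level $T_0$. It is NP-hard to distinguish*

$$
V^*\le2V_0\qquad\text{from}\qquad V^*\ge2FV_0.
$$

*Consequently, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates $V^*$ within any constant factor.*

*Proof* Apply Sect. 3.3 with $\omega=1$. Since $\tau,J^\#=O^*(1)$, the conditions on $R$ in Sect. 2.2 hold. Form the instance (3)–(4) with $\varepsilon=R^{-K}$, where the integer $K$ is large enough that all the $\tilde O(\varepsilon)$ errors are below $1/(2R)$.

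There are at most $3n+4$ burns. The data are obtained from integer square roots and from integrals of piecewise polynomials with rational coefficients. They are computable in time polynomial in $n$ and $\log W$.

The instance is feasible by Lemma 1(iii) applied to $\bar\eta$. If a partition exists, Lemmas 3(i) and 1(iii) give $V^*\ge2FV_0$. If none exists, a feasible trajectory with $v(s_{\rm f})>2$ would contradict Lemmas 1(ii) and 3(ii). ∎

Without the strong burn, the problem remains hard at high accuracy.

**Theorem 2** *Fix the small-angle model and a vehicle satisfying Assumption 1 with $c>1$. Let the input be a feasible instance with any number of burns, all of level $T_0$, together with a rational $\delta>0$ written in binary. It is NP-hard to compute $V^*/V_0$ with error at most $\delta$.*

*Proof* Use the same construction with $\omega=0$. It is feasible for the same reason. By Lemmas 1 and 3, the quantity

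$$
V^*/V_0-\bar v(\tau)-a\varepsilon^3J^\#
$$

is at least $a\varepsilon^3/(2R)$ if a partition exists, and at most $-a\varepsilon^3/(2R)$ otherwise. Take $\delta=a\varepsilon^3/(4R)$. ∎

### 4.2 One Burn

The next result concerns the model of [1] without any extension and uses no complexity assumption.

**Theorem 3** *Fix the small-angle model and a vehicle satisfying Assumption 1 with $c>1$. For every integer $N\ge1$, there are an instance with one burn of level $T_0$ starting at $t=0$ and a number $V^\#$ with the following property. All feasible trajectories have increasing downrange, and the altitude profiles $y(x)$ of those with $V(t_{\rm f})\ge V^\#$ form a subset of $C[0,x_{\rm f}]$ with more than $N$ connected components.*

*Proof* (a) Take $\omega=0$, $\chi\equiv1$ and $\tau_0=2N+1$. First maximize $J_0=\frac12\int\eta'^2$ over paths on $[0,\tau_0]$ with $0\le\eta\le k/2$ and $\eta(\tau_0)=\eta'(\tau_0)=0$.

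Apply Lemma 2 to $f=\eta'$. The altitude bounds give $r_i\le1$. The rising components and the falling components have the same sum $E=\sum r_i^2$.

Let $\phi_q(E)=\lfloor E\rfloor+(E-\lfloor E\rfloor)^q$. This function is continuous and strictly increasing. The difference $\phi_q(E)-E$ has period one and vanishes at the integers. On $[0,1]$ it is concave for $q=1/2$ and strictly convex for $q=3/2$. Thus $\phi_{1/2}$ is subadditive, and $\phi_{3/2}$ is superadditive, strictly so for two non-integers. By continuity, these inequalities extend to countable sums.

It follows that $2\phi_{1/2}(E)\le\sum r_i\le2N+1$, so $E\le N+1/4$. Hence

$$
J_0\le\frac{k^2}{6}\sum r_i^3\le\frac{k^2}{3}\phi_{3/2}(E)\le\frac{k^2}{3}\Big(N+\frac18\Big)=:J^*.
$$

Equality requires the rising and the falling components each to consist of $N$ tents of length $1$ and one tent of length $1/2$. These fill the interval, so only finitely many paths attain $J^*$.

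The value $J^*$ is attained by $N$ climb-and-descent pairs of height $k/2$ and one of height $k/8$, in any of $N+1$ orders. The set $\mathcal M$ of maximizers is therefore finite and has more than $N$ elements. Let $5d$ be the least uniform distance between two of them.

(b) Extend the elements of $\mathcal M$ by zero, and set $\tau=\tau_0+\delta$, $h_-=-\delta$ and $h_+=k/2+\delta$. For sufficiently small rational $\delta>0$, every $\delta$-admissible path with $|\eta'(\tau)|\le\delta$ and $J_0\ge J^*-2\delta$ is within distance $d$ of $\mathcal M$. Otherwise, as $\delta\to0$, the Arzelà–Ascoli theorem would give a $C^1$ limit on $[0,\tau_0]$ that is a maximizer outside $\mathcal M$.

(c) Fix this $\delta$, and take $R$ large enough for Sect. 2.2 and with $R\ge1/\delta$. Each element of $\mathcal M$ is then $R$-interior. Form the instance (3)–(4) and put

$$
V^\#=V_0\big(\bar v(\tau)+a\varepsilon^3(J^*-\delta)\big).
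$$

Regard $Y$ as a function of $\tau X/X_{\rm f}$. For small $\varepsilon$, Lemma 1(i) places every feasible profile with $V(t_{\rm f})\ge V^\#$ in a ball of radius $2d$ about an element of $\mathcal M$. By Lemma 1(iii) and (5), each of these balls contains such a profile. The balls are at distance at least $d$ from one another. ∎

### 4.3 Comparison with Convex Programming

Suppose that the feasible trajectories are the union of continuous images of $r$ convex sets, and that the final speed is quasiconcave on each set. Then every superlevel set has at most $r$ components. By Theorem 3, no fixed $r$ works for all one-burn instances, whatever variables are chosen.

All three theorems remain true when $\alpha^2$ in the drag is replaced by a free control $u_2\in[\alpha^2,\alpha_{\max}^2]$, as in [1]. Indeed, the upper bounds use only $|L|+|D|=O(V^2)$. The theorems also remain true when increasing downrange is required, because all constructed trajectories have that property. Thus neither the relaxation nor the change of independent variable in [1] removes the difficulty. The losslessness claim of [1] concerns one linearized subproblem and is not used here.

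The hard instances are far from ordinary flight. Their speeds and burn times can be exponentially small in the number of input bits of the weights, and the aerodynamic forces are negligible. In Theorems 2 and 3 the vehicle arrives before the last burnout. The proofs use the smallness of $V_0$ only through $\rho V_0^2=O(\varepsilon^4)$ and $\beta V_0=O(\varepsilon^2)$. For $\rho=\beta=0$, they therefore work at any prescribed rational initial speed.

## 5 Conclusion

This paper has shown that a burn schedule, gravity and constant altitude bounds can encode PARTITION. For a fixed vehicle with $c>2$, many nominal burns and one strong burn make the maximum final speed NP-hard to approximate within any constant factor. In the small-angle model with $c>1$, nominal burns suffice for hardness at high accuracy, and one burn already gives arbitrarily many separated families of fast trajectories. Unless $\mathrm P=\mathrm{NP}$, a global polynomial-time guarantee for an extension of [1] must therefore restrict the schedule or the flight regime. Strong NP-hardness, hardness at ordinary dynamic pressure, and the complexity of the one-burn problem are not settled here.

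## Appendix: Proof of Lemma 1

(a) *Estimates for arbitrary controls.* With $A=T/(mg)$, the scaled equations are

$$
\begin{aligned}
X'&=v\cos\gamma, & v'&=\varepsilon\big(A\,C(\alpha)-\sin\gamma+e_1\big),\\
\varepsilon Y'&=v\sin\gamma, & v\gamma'&=\varepsilon\big(A\,S(\alpha)-\cos\gamma+e_2\big),
\end{aligned}
$$

where the aerodynamic terms satisfy $e_1,e_2=O(\varepsilon^4v^2)$. Extend $\chi$ beyond $\tau$ as the indicator of nominal thrust.

The nominal burns consume mass $\tilde O(\varepsilon^3)$, and the strong burn consumes $\tilde O(\varepsilon^2)$. Hence $m\ge m_0/2$, and $A=a\chi+\tilde O(\varepsilon^3)$ outside the strong burn.

We work on $[0,s_*]$, where $s_*=2c(R+1)+6R$. The thrust of the strong burn raises $v$ by an amount between $0$ and $4F$. While $1/2\le v\le2+4F$, all other terms change $v$ by $\tilde O(\varepsilon)$ in total. These bounds on $v$ therefore hold on all of $[0,s_*]$. Moreover, $\gamma'=O(\varepsilon)$ outside the strong burn, and also inside it if $\alpha=0$.

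The remaining estimates hold on $[0,s_*]$ if $\omega=0$ and on $[0,\tau]$ if $\omega=1$. There $v=1+\tilde O(\varepsilon)$, $\gamma=\tilde O(\varepsilon)$ and $Y,Y'=\tilde O(1)$. The scaled equations give

$$
Y''=a\chi S(\alpha)-1+\tilde O(\varepsilon),\qquad
v'=\varepsilon a\chi C(\alpha)-\frac{\varepsilon^2Y'}{v}+\tilde O(\varepsilon^4). \tag{12}
$$

Thus $Y-\eta=\tilde O(\varepsilon)$ in $C^1[0,\tau]$, and $v\ge\bar v-\varepsilon^2Y-\tilde O(\varepsilon^3)$. Also,

$$
X'=\sqrt{v^2-\varepsilon^2Y'^2}=v-\tfrac12\varepsilon^2Y'^2+\tilde O(\varepsilon^3).
$$

It follows that

$$
X(s)\ge\int_0^s\bar v-\varepsilon^2\int_0^s\left(\tfrac12Y'^2+Y\right)-\tilde O(\varepsilon^3). \tag{13}
$$

If $C(\alpha)=C(\alpha_{\max})$ during the burns, both lower bounds are equalities up to $\tilde O(\varepsilon^3)$. This is always the case in the small-angle model.

(b) *Proof of* (i). By (12),

$$
Y(s_*)\le c(\tau+1)s_*-\tfrac12s_*^2+\tilde O(\varepsilon)<h_-.
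$$

Every feasible trajectory therefore arrives before $s_*$, and $X'=1+\tilde O(\varepsilon)$ along it. The equality form of (13) first gives $s_{\rm f}-\tau=\tilde O(\varepsilon^2)$, and then

$$
s_{\rm f}-\tau=\varepsilon^2J_1(\eta)+\tilde O(\varepsilon^3). \tag{14}
$$

The altitude bounds and final conditions thus pass to $\eta$ with error $\tilde O(\varepsilon)$.

Insert $1/v=1-\varepsilon a\int_0^s\chi+\tilde O(\varepsilon^2)$ in (12), and integrate by parts using $Y(0)=Y(s_{\rm f})=0$. The result is

$$
v(s_{\rm f})=\bar v(s_{\rm f})-a\varepsilon^3\int_0^\tau\chi\eta+\tilde O(\varepsilon^4).
$$

Since $\chi=1$ between $\tau$ and $s_{\rm f}$, we have $\bar v(s_{\rm f})=\bar v(\tau)+a\varepsilon(s_{\rm f}-\tau)$. Now (14) and $J_0=J_1-\int\chi\eta$ give (5).

(c) *Proof of* (ii). If $v(s_{\rm f})>2$, then $s_{\rm f}>\tau$, so the altitude bounds hold on $[0,\tau]$. During the strong burn, $X$ changes by $\tilde O(\varepsilon^3)$ and $Y$ by $\tilde O(\varepsilon^2)$, whatever the vehicle's direction.

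Let $d\ge0$ be the time flown after the strong burn. On this coast $Y''\le-1/2$, at least up to $s_*$. Such a function cannot stay in a band of height $2R$ for longer than $\sqrt{32R}\le4R$. Hence $d\le4R$ and $s_{\rm f}<s_*$.

On the coast, $\gamma'=O(\varepsilon)$ and $\gamma(s_{\rm f})=0$. Therefore $\gamma=\tilde O(\varepsilon)$, $X'\ge1/4$ and $Y'=\tilde O(1)$ there. With (4) and (13), this gives

$$
\frac d4-\tilde O(\varepsilon^3)\le X_{\rm f}-X(\tau)\le\varepsilon^2\big(J_1(\eta)-J^\#\big)+\tilde O(\varepsilon^3).
$$

Thus $J_1(\eta)\ge J^\#-\tilde O(\varepsilon)$ and $d=\tilde O(\varepsilon^2)$. From $Y(s_{\rm f})=0$ we get $Y(\tau)=\tilde O(\varepsilon^2)$, so $\eta$ is $\tilde O(\varepsilon)$-admissible.

(d) *Proof of* (iii). Let $\zeta\in\mathbb R^2$ with $|\zeta|\le\sqrt\varepsilon$. On $[\tau-1/R,\tau]$, replace $\eta_0$ by the cubic whose value and slope are $(0,0)$ at the left end and $\zeta$ at the right end. Its second derivative is $O(R^2|\zeta|)$. Since $c>1$, the resulting function $\eta_\zeta$ is a path.

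Divide the burns in $[0,\tau]$ into fixed intervals of length at most $\varepsilon$. On each interval apply $+\alpha_{\max}$ and then $-\alpha_{\max}$, switching so that $\int aS(\alpha)=\int(\eta_\zeta''+1)$. Put $\alpha=0$ on coasts and after $\tau$. This control depends continuously on $\zeta$ in $L^1$, and its path $\eta$ is within $\tilde O(\varepsilon)$ of $\eta_\zeta$ in $C^1$. The equality form of (13) gives

$$
X_{\rm f}-X(\tau)=\varepsilon^2\big(J_1(\eta)-\omega J^\#\big)+\tilde O(\varepsilon^3). \tag{15}
$$

By (a), $\gamma'=O(\varepsilon)$, $X'\ge1/4$ and $Y'=\tilde O(1)$ on $[0,\tau+1]$. Hence $X=X_{\rm f}$ at a unique time $s_{\rm f}=\tau+\tilde O(\varepsilon^2)$ in this interval, and $s_{\rm f}$ depends continuously on $\zeta$. The continuous map

$$
\Phi(\zeta)=\big(Y(s_{\rm f}),\ \gamma(s_{\rm f})/\varepsilon\big)
$$

satisfies $\Phi(\zeta)=\zeta+\tilde O(\varepsilon)$. Brouwer's fixed point theorem, applied to $\zeta-\Phi(\zeta)$, gives a zero of $\Phi$ with $\zeta=\tilde O(\varepsilon)$. The corresponding trajectory meets the final conditions exactly. The margin $1/R$ keeps it within the altitude bounds.

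Finally, let $\omega=1$ and $J_1(\eta_0)\ge J^\#+1/R$. By (15), the distance remaining at time $\tau$ is at least $\varepsilon^2/(2R)$. This exceeds the distance $\tilde O(\varepsilon^3)$ covered during the strong burn. The whole burn is therefore flown with $\alpha=0$, and $v(s_{\rm f})\ge1+2F-\tilde O(\varepsilon)\ge2F$. ∎

## References

1. Kwon HH, Choi HL (2020) A convex programming approach to mid-course trajectory optimization for air-to-ground missiles. Int J Aeronaut Space Sci 21:479–492
2. Acikmese B, Ploen SR (2007) Convex programming approach to powered descent guidance for Mars landing. J Guid Control Dyn 30(5):1353–1366
3. Acikmese B, Blackmore L (2011) Lossless convexification of a class of optimal control problems with non-convex control constraints. Automatica 47(2):341–347
4. Liu X, Shen Z, Lu P (2016) Exact convex relaxation for optimal flight of aerodynamically controlled missiles. IEEE Trans Aerosp Electron Syst 52(4):1881–1892
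5. Yang R, Wen W, Yang P, Zhao Z, Huang F. Unified sufficient conditions for exact convex relaxation of nonconvex optimal control problems. PolyU Institutional Research Archive, handle 10397/118404
6. Li W, Li L, Xu Z, Gong S (2026) Condensed PIPG sequential convex optimization for reusable-rocket powered landing with strong aerodynamics. arXiv:2608.15582
7. Reif J, Wang H (1998) The complexity of the two dimensional curvature-constrained shortest-path problem. In: Third workshop on the algorithmic foundations of robotics
8. Agarwal PK, Biedl T, Lazard S, Robbins S, Suri S, Whitesides S (2002) Curvature-constrained shortest paths in a convex polygon. SIAM J Comput 31(6):1814–1851
9. Sahni S (1974) Computationally related problems. SIAM J Comput 3(4):262–279
10. Del Pia A, Khajavirad A (2026) Treewidth and the complexity of box-constrained quadratic programs. arXiv:2609.35595
11. Feng H, Lavaei J (2020) Connectivity properties of the set of stabilizing static decentralized controllers. SIAM J Control Optim 58(5):2790–2820
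12. Hartl RF, Sethi SP, Vickson RG (1995) A survey of the maximum principles for optimal control problems with state constraints. SIAM Rev 37(2):181–218
13. Karp RM (1972) Reducibility among combinatorial problems. In: Complexity of computer computations. Plenum, New York, pp 85–103
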